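# On the Dirichlet Prior and the Regularization of Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is often given more hidden states than the data require, in the hope that the prior will switch off the surplus. We examine when a product of Dirichlet priors with scale parameter $\alpha$ does so. The network is fixed and discrete but otherwise arbitrary, and no identifiability is assumed. The $N$ data points are drawn independently from a submodel obtained by setting parameters to zero, and the results hold for almost every parameter value in this submodel. Let $d\ge1$ be its dimension as a family of observed distributions. For $\alpha$ below an explicit, model-dependent threshold, we determine the log marginal likelihood up to an error bounded in probability. Its leading penalty is $(d/2+\alpha\kappa)\log N$, where $\kappa$ is given by finitely many linear programs, and the posterior concentrates near patterns of zeros that leave exactly $d$ effective parameters. If the dimension of the network exceeds $d$, the scale parameter that maximizes the marginal likelihood is of exact order $1/\log N$. With this choice, the posterior selects a *sparsest* such pattern, and the posterior of the observed distribution has the same Gaussian limit as if the submodel were known.

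## 1 Introduction

The scale parameter $\alpha$ of the Dirichlet prior acts on the structure of a learned model as well as on its parameters. Steck and Jaakkola [15] showed that, for complete data, the marginal likelihood behaves like $\alpha^{d_{\rm EP}}$ as $\alpha\to0$, where $d_{\rm EP}$ is an *effective number of parameters*. They concluded that $\alpha$ trades one kind of regularization against the other, and proposed learning it from the data. Their limit was extended to hierarchical log-linear models in [9].

With hidden variables, the marginal likelihood is much harder to analyze. The rank of the Jacobian is the natural parameter count [4], but the resulting BIC fails at singular points [14], and overfitted networks are typically singular. The correct coefficient of $\log N$, called the *learning coefficient*, exists by resolution of singularities [17] and is needed for model selection [3]. It has been computed for particular families [6, 14, 18, 19, 20]. Similarly, suitable Dirichlet priors are known to empty the surplus states of mixtures [13] and hidden Markov models [5], under strong identifiability conditions. For overfitted mixtures, the learned hyper-parameter is known to be $O_P(\log\log N/\log N)$ [12].

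We show that a small scale parameter permits a single answer for *all* discrete networks, provided that the true distribution is a generic member of a submodel defined by zeros. Section 3 obtains the learning coefficient, the structure selected by the posterior, and the order of the learned scale parameter in an overfitted network. Section 4 shows that this learned value also estimates the distribution efficiently, so that the trade-off disappears in large samples. Section 5 gives examples. Unlike [13], we treat only discrete observations, exclude a null set of true parameters, and do not seek the sharp threshold on $\alpha$.

## 2 Effective Number of Parameters

Let $m$ be a network with $n$ discrete variables, some of which may be hidden, and let $\mathcal X$ be the finite set of joint states of the observed ones. We write $\theta_j$ for the conditional probabilities $\theta_{x_i|\pi_i}$. They range over a product $\Theta$ of simplices and determine a distribution $\phi(\theta)$ on $\mathcal X$. The map $\phi$ is polynomial, of degree at most $n$. The proofs use only that it is polynomial, so tied parameters are allowed too.

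The prior $\Pi_\alpha$ is the product of Dirichlet distributions with density

$$C(\alpha)\prod_j\theta_j^{\alpha a_j-1}, \tag{1}$$

where the weights $a_j>0$ are fixed. The usual choice is $a_j=p(x_i,\pi_i)$ for a prior distribution $p$ [7]. We fix $A\ge1$, and the symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $\alpha\in(0,A]$ or on $N$. The pole of the Gamma function at zero gives $C(\alpha)\asymp\alpha^{\dim\Theta}$.

A *face* $F$ of $\Theta$ is obtained by setting $\theta_j=0$ for all $j$ in a set $Z=Z(F)$. Its relative interior is $F^\circ$. Its *effective number of parameters* $d_F$ is the maximal rank of the Jacobian of $\phi$ restricted to $F$ (cf. [4]).

The data $D$ are $N$ independent draws from $P=\phi_0(\theta_0)$. Here $\phi_0$ belongs to a network $m_0$ over the same observed variables, and $\theta_0$ lies in a face $F_0$ of its parameter set, with $d\ge1$ effective parameters. A statement holds for *generic* $P$ if it holds for Lebesgue-almost every $\theta_0\in F_0$. Constants may depend on $P$.

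We call a face $F$ of $\Theta$ **minimal** if $P\in\phi(F^\circ)$ and $d_F=d$. A minimal face exists for generic $P$ if $m_0=m$, and likewise if $m_0$ arises from $m$ by deleting states of hidden variables. We call $m$ **overfitted** if it has a minimal face and $d_\Theta>d$.

We need equations for the true submodel. Let $\tau:\mathbb R^{\mathcal X}\to\mathbb R^d$ select $d$ coordinates such that $\tau\circ\phi_0$ has rank $d$ almost everywhere on $F_0$. Let $g$ be a finite list of polynomials that vanish on $\phi_0(F_0)$ and whose Jacobian has rank $|\mathcal X|-d$ at some point of this set. For instance, one can take, for each remaining coordinate, its irreducible algebraic relation with the $d$ selected ones. Let $S$ be the support of a generic $P$, and define

$$G(\theta)=|g(\phi(\theta))|^2+\sum_{x\notin S}\phi_x(\theta). \tag{2}$$

Let $\Delta\ge1$ be an integer bound on the degree of $G$.

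Suppose that $G$ vanishes on a face $F$. Eliminating from each simplex one coordinate outside $Z$, we write $\theta=(u,y)$, where $y=(\theta_j)_{j\in Z}$ and $u$ parametrizes $F$. Then $G=\sum_{\beta\in B_F}c_\beta(u)y^\beta$ with nonzero polynomials $c_\beta$ and nonzero exponents $\beta$. Define

$$\kappa_F=\min\Big\{\sum_{j\in Z}a_jt_j:\ t\ge0,\ \ \beta\cdot t\ge1\text{ for all }\beta\in B_F\Big\}, \tag{3}$$

and let $k_F$ be the dimension of the polytope of optimal solutions. Finally, write $h^2(q)=\sum_x(\sqrt{q_x}-\sqrt{P_x})^2$. We abbreviate $h^2(\phi(\theta))$ to $h^2$.

**Lemma 1:** *The following hold for generic $P$.*

*(a) For distributions $q$ near $P$, $\ h^2(q)\asymp|\tau(q-P)|^2+|g(q)|^2+\sum_{x\notin S}q_x$.*

*(b) If $\theta\in F^\circ$ and $\phi(\theta)=P$, then $\tau\circ\phi|_F$ has rank $d$ at $\theta$. Thus $d_F\ge d$. Such a face is minimal if and only if $G$ vanishes on it. For minimal $F$, we have $\kappa_F>0$ if and only if $d_\Theta>d$.*

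*(c) For minimal $F$ and $\beta\in B_F$, the restriction of $c_\beta$ to the fiber $\{u\in F^\circ:\tau\phi(u,0)=\tau P\}$ has no zero of order greater than $\deg c_\beta$.*

*Proof.* Preimages of null sets under $\tau\circ\phi_0$ are null, so we may exclude any null set of values of $\tau P$.

(a) Generically, the kernel of the derivative $g'(P)$ is the image $T$ of $\phi_0'(\theta_0)$, and $\tau$ is injective on $T$. Hence $|\tau(q-P)|+|g(q)|\asymp|q-P|$ near $P$. Also $h^2(q)\asymp|q-P|^2+\sum_{x\notin S}q_x$.

(b) The rank statement is Sard's theorem, applied to each $F^\circ$. Now let $F$ be any face with $P\in\phi(F)$. If $G$ vanishes on $F$, so does $g\circ\phi$. Since $g'$ has rank at least $|\mathcal X|-d$ near $P$, the rank of $\phi|_F$ is at most $d$ on an open set, and hence everywhere.

Conversely, suppose that $d_F=d$ and that $G$ does not vanish identically on $F$. The Zariski closure of $\phi(F)$ is irreducible of dimension $d$. The equations $g(q)=0$ and $q_x=0$ for $x\notin S$ cut out a proper subvariety, whose image under $\tau$ is null. We exclude this image, so that $P\notin\phi(F)$.

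For the last claim, $\kappa_F>0$ holds exactly when $B_F\ne\emptyset$, that is, when $G\not\equiv0$ on $\Theta$. Apply the two preceding arguments to $\Theta$.

(c) The set of points of $F^\circ$ at which $c_\beta$ has order exactly $k$ is semialgebraic, and hence a finite union of smooth manifolds [1]. By Sard's theorem, we may assume that $\tau P$ is a regular value of $\tau\circ\phi$ on each of them.

Let a point $u$ of the fiber lie on such a manifold $\Sigma$, with $k\ge1$. The tangent spaces of $\Sigma$ and of the fiber then span that of $F$. All derivatives of $c_\beta$ of order $k-1$ vanish along $\Sigma$. Therefore the nonzero symmetric form $D^kc_\beta(u)$ vanishes whenever one argument is tangent to $\Sigma$, and it must be nonzero on the tangent space of the fiber. The order along the fiber is thus $k\le\deg c_\beta$. ∎

By (b), a minimal face represents $P$ with the fewest effective parameters possible.

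## 3 Regularization of Structure

### 3.1 Small Scale-Parameter

For a minimal face $F$, define

$$W_F(\alpha)=\alpha^{\dim F}\,(1+\alpha\log N)^{k_F}\,N^{-\alpha\kappa_F}. \tag{4}$$

Set $W_F=0$ for all other faces, and let $W=\sum_FW_F$. If minimal faces exist, let $\kappa$ be the least of their values $\kappa_F$, and let $k$ be the largest $k_F$ among those attaining it. We write $P(D)$ for the probability of the data under $P$.

**Theorem 1:** *Let $m$ be any discrete network, let $P$ be generic, and fix $0<\gamma<1/\Delta$. There are random variables $C_N=O_P(1)$ such that, simultaneously for all $\alpha\in(0,A]$,*

$$C_N^{-1}\,W(\alpha)\ \le\ N^{d/2}\,\frac{p(D|m,\alpha)}{P(D)}\ \le\ C_N\big(W(\alpha)+N^{-\gamma}\big). \tag{5}$$

*In particular, if a minimal face exists and $\alpha$ is fixed with $\alpha\kappa\Delta<1$, then*

$$\log p(D|m,\alpha)=\log P(D)-\Big(\frac d2+\alpha\kappa\Big)\log N+k\log\log N+O_P(1). \tag{6}$$

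The reason is that a network can imitate the submodel in two ways. It can approach a face, at a prior cost of $N^{-O(\alpha)}$. It can also tune positive parameters so that their effects cancel, and this costs a power of $N$ that does *not* shrink with $\alpha$. The derivation makes this comparison precise. It rests on two lemmas.

**Lemma 2:** *Let $f_s$ be smooth functions near a compact box $Q$, depending continuously, with all their derivatives, on a parameter $s$. Suppose that, for $s$ in a compact set $S_0$, no zero of $f_s$ in $Q$ has order greater than $\Delta$. Then*

$${\rm vol}\{\xi\in Q:|f_s(\xi)|\le\eta\}\lesssim\eta^{1/\Delta},$$

*uniformly in $\eta>0$ and in $s$ near $S_0$.*

*Proof.* Near each point of $Q\times S_0$, some directional derivative of order $r\le\Delta$ is bounded away from zero. If $r=0$, the sublevel set is locally empty for small $\eta$. Otherwise we use the classical estimate that $|f^{(r)}|\ge c$ on an interval implies that $\{|f|\le\eta\}$ has length at most $C_r(\eta/c)^{1/r}$ [2]. Fubini's theorem and a finite cover complete the proof. ∎

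For a minimal face, put $M(y)=\max_{\beta\in B_F}y^\beta$, with $M=0$ if $B_F$ is empty, and

$$I_F(L)=\alpha^{\dim\Theta}\int_{y\in(0,1]^Z,\ M(y)\le L}\ \prod_{j\in Z}y_j^{\alpha a_j-1}\,dy .$$

**Lemma 3:** *For a minimal face $F$,*

$$\begin{aligned}I_F(L)&\asymp\alpha^{\dim F}\big(1+\alpha\log(1/L)\big)^{k_F}L^{\alpha\kappa_F}&&(0<L\le1),\\ I_F(\rho L)&\le\rho^{\alpha\kappa_F}I_F(L)&&(L>0,\ \rho\ge1).\end{aligned} \tag{7}$$

*In particular, $I_F(1/N)\asymp W_F$.*

*Proof.* The substitution $y_j=e^{-t_j/\alpha}$ gives $I_F(L)=\alpha^{\dim F}H(\alpha\log(1/L))$, where

$$H(\ell)=\int_{\Gamma_\ell}e^{-a\cdot t}\,dt,\qquad\Gamma_\ell=\{t\ge0:\beta\cdot t\ge\ell\text{ for all }\beta\in B_F\}.$$

If $t^*$ solves Eq. 3 and $\sigma\ge0$, then $\Gamma_\ell+\sigma t^*\subseteq\Gamma_{\ell+\sigma}$. Hence $H(\ell+\sigma)\ge e^{-\sigma\kappa_F}H(\ell)$, which is the second claim.

For $0\le\ell\le1$ we have $H(\ell)\asymp1$. For $\ell\ge1$ we have $H(\ell)=\ell^{|Z|}\int_{\Gamma_1}e^{-\ell a\cdot t}dt$. Consider the set $\{t\in\Gamma_1:a\cdot t\le\kappa_F+\sigma\}$ for $\sigma\le1$. It lies within distance $O(\sigma)$ of the optimal polytope $\Gamma^*$, because the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities [8]. It also contains $(1-c\sigma)\Gamma^*+c\sigma\mathcal B$, for a fixed ball $\mathcal B\subset\Gamma_1$ and a small $c>0$. Its volume is therefore of order $\sigma^{|Z|-k_F}$. For $\sigma\ge1$ the volume is $O(\sigma^{|Z|})$. Integration gives $H(\ell)\asymp\ell^{k_F}e^{-\kappa_F\ell}$. ∎

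We now prove Theorem 1. Let $\theta^*\in F^\circ$ satisfy $\phi(\theta^*)=P$. We construct a neighborhood $U$ of $\theta^*$ in $\Theta$, called a *chart*, such that uniformly in $0<\varepsilon\le1$,

$$\Pi_\alpha(U,\ h^2\le\varepsilon)\lesssim\varepsilon^{d/2+\gamma}\qquad\text{if $F$ is not minimal,} \tag{8}$$

$$I_F(\varepsilon)\lesssim\varepsilon^{-d/2}\,\Pi_\alpha(U,\ h^2\le\varepsilon)\lesssim I_F(\varepsilon)+\varepsilon^\gamma\qquad\text{if $F$ is minimal.} \tag{9}$$

**Faces that are not minimal.** By Lemma 1(b), $G$ is a nonzero polynomial on $F$, and $\dim F\ge1$. For every face with these two properties, consider all boxes $Q\subset F^\circ$ with rational corners. Apply Lemma 2 to $G(\cdot,y)$ on $Q$, with $y$ near zero. This gives a set $U=Q\times[0,r]^Z$, chosen without reference to $P$, such that

$$\Pi_\alpha(U,\ G\le\varepsilon)\lesssim\alpha^{\dim F}\varepsilon^{1/\Delta}.$$

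Consequently the measure $\Pi^*=\sum_{l\ge0}\Pi_{2^{-l}}$ satisfies $\Pi^*(U,G\le\varepsilon)\lesssim\varepsilon^{1/\Delta}$. Moreover $\Pi_\alpha\lesssim\Pi^*$, as one sees by comparing Eq. 1 at $\alpha$ and at the largest $2^{-l}\le\alpha$.

We now average over the true distribution, an idea that underlies Rissanen's lower bound in universal coding [11]. Up to a null set, $F_0$ is covered by countably many open sets on which $P$ is a smooth function of $\tau P$. The inequality $h^2\le\varepsilon$ implies $|\tau\phi(\theta)-\tau P|\le2\sqrt\varepsilon$ and $G(\theta)\le C\varepsilon$, with $C$ independent of $P$. On each of these open sets, Fubini's theorem yields

$$\int\Pi^*(U,\ h^2\le\varepsilon)\,d(\tau P)\lesssim\varepsilon^{d/2+1/\Delta}.$$

Thus the series

$$\sum_{i\ge1}i^{-2}\,2^{i(d/2+1/\Delta)}\,\Pi^*(U,\ h^2\le2^{-i})$$

is integrable in $\tau P$. For generic $P$ it is finite for all of the countably many sets $U$. This proves Eq. 8.

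**Minimal faces.** By Lemma 1(b), we can replace $d$ of the coordinates $u$ by $z=\tau(\phi(\theta)-P)$. Calling the others $v$, we obtain smooth coordinates $(z,v,y)$ near $\theta^*$. Let

$$U=\{|z|\le r,\ v\in Q,\ y\in[0,r]^Z\},$$

where $Q$ is a small box. On $U$, the prior density is comparable to $\alpha^{\dim\Theta}\prod_{j\in Z}y_j^{\alpha a_j-1}$. Also $h^2\asymp|z|^2+G$ by Lemma 1(a), and $G\lesssim M(y)$.

The lower bound in Eq. 9 follows by integrating over $|z|\le c\sqrt\varepsilon$ and $M\le c\varepsilon$, and using Eq. 7. The restriction $y_j\le r$ costs only a constant factor, because $M(ry)\le M(y)$.

If $B_F$ is empty, the upper bound is immediate. Otherwise, divide $(0,r]^Z$ into dyadic boxes $\{y_j=\bar y_j\xi_j:\ \xi\in[\frac12,1]^Z\}$. On such a box,

$$\frac{G}{M(\bar y)}=f(v,\xi):=\sum_{\beta\in B_F}b_\beta\,c_\beta\big(u(z,v,\bar y\xi)\big)\,\xi^\beta,\qquad b_\beta=\frac{\bar y^\beta}{M(\bar y)}.$$

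Regard $(z,\bar y,b)$ as a free parameter, with $b$ in the compact set of nonnegative vectors whose largest entry is one. At $z=0$ and $\bar y=0$, choose $\beta$ of largest total degree with $b_\beta>0$. Then

$$\partial_\xi^\beta f=\beta!\,b_\beta\,c_\beta(u(0,v,0)).$$

By Lemma 1(c), $f$ has no zero of order greater than $|\beta|+\deg c_\beta\le\Delta$. After decreasing $r$, Lemma 2 therefore applies uniformly to all dyadic boxes and all $|z|\le r$.

Put $c_0=2^{\Delta+1}$. A box that meets the shell $\{L/2<M\le L\}$ lies in $\{L/c_0<M\le c_0L\}$, and the prior density varies on it by a bounded factor. The inequality $h^2\le\varepsilon$ forces $|z|\lesssim\sqrt\varepsilon$ and $f\lesssim\varepsilon/L$. Summing over these boxes gives, for all $\varepsilon,L>0$,

$$\Pi_\alpha\big(U,\ h^2\le\varepsilon,\ L/2<M\le L\big)\lesssim\varepsilon^{d/2}\Big(\frac\varepsilon L\Big)^{1/\Delta}\big[I_F(c_0L)-I_F(L/c_0)\big]. \tag{10}$$

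Adding the region $M\le\varepsilon$ and the shells with $L=2^s\varepsilon$, we obtain

$$\varepsilon^{-d/2}\,\Pi_\alpha(U,\ h^2\le\varepsilon)\lesssim\sum_{s\ge0,\ 2^s\varepsilon\le2}2^{-s/\Delta}I_F(2^s\varepsilon).$$

Fix $\gamma'\in(\gamma,1/\Delta)$. If $\alpha\kappa_F\le\gamma'$, the second part of Eq. 7 bounds the sum by a multiple of $I_F(\varepsilon)$. Otherwise the first part gives $I_F(L)\lesssim L^\gamma$, and the sum is $O(\varepsilon^\gamma)$. This proves Eq. 9.

**From prior mass to marginal likelihood.** Let $\hat P$ be the empirical distribution, and put

$$\zeta=\sqrt N(\hat P-P),\qquad\langle b,b'\rangle=\sum_{x\in S}\frac{b_xb'_x}{P_x},\qquad R(\theta)=\frac{p(D|m,\theta)}{P(D)}.$$

The associated norm satisfies $\|\zeta\|=O_P(1)$. With $q=\phi(\theta)$ we have $\log R=N[{\rm KL}(\hat P\|P)-{\rm KL}(\hat P\|q)]$. The KL divergence lies between the squared Hellinger distance and the $\chi^2$ divergence, so the triangle inequality gives

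$$\log R\le2\|\zeta\|^2-Nh^2/2. \tag{11}$$

Let $\nu=\sqrt N(q-P)$. For fixed $\rho$, Taylor's formula gives, uniformly on $\{h^2\le\rho/N\}$,

$$\log R=\langle\zeta,\nu\rangle-\tfrac12\|\nu\|^2-N\sum_{x\notin S}q_x+o_P(1). \tag{12}$$

Thus $\log R\ge-O_P(1)$ on $\{h^2\le1/N\}$. Applying Eq. 9 to one chart for each minimal face gives the lower bound in Eq. 5.

For the upper bound, split a chart into $\{Nh^2\le1\}$ and the sets $\{2^i<Nh^2\le2^{i+1}\}$. By Eq. 7, the upper bounds in Eqs. 8 and 9 grow at most geometrically in $i$, and they hold trivially for $\varepsilon>1$. Eq. 11 supplies the factor $\exp(-2^{i-1})$. Hence

$$N^{d/2}\int_UR\,d\Pi_\alpha\lesssim e^{2\|\zeta\|^2}\big(W_F+N^{-\gamma}\big). \tag{13}$$

Restricting the integral to $h^2>\rho/N$ gains a factor that tends to zero as $\rho\to\infty$. Finitely many charts cover the compact set $\phi^{-1}(P)$. Outside them $h^2$ is bounded below, and the contribution is exponentially small. This proves Eq. 5. Choosing $A\ge\alpha$ and $\gamma>\alpha\kappa$ gives Eq. 6. ∎

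Linear programs like Eq. 3 are familiar from the theory of Newton polyhedra [16], where a nondegeneracy condition is needed to exclude cancellation. Here the small scale parameter takes the place of that condition. Some restriction on $\alpha$ is necessary, since the linear growth of the learning coefficient stops already in two-component mixtures [18].

The condition $\alpha\kappa\Delta<1$ can be ensured without finding $g$. By Perron's theorem [10], any $d+1$ polynomials of degree at most $n$ in $d$ variables satisfy a nontrivial relation of degree at most $n^d$. If $m_0=m$, restricting $\phi$ to a generic $d$-dimensional affine slice of $F_0$ shows that we may take $\Delta=2n^{d+1}$. The usual weights give $\kappa\le\sum_ja_j=n$. Thus $\alpha<1/(2n^{d+2})$ suffices in this case. Explicit equations can give far larger values (Section 5).

### 3.2 Selected Structure and Learned Scale-Parameter

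Following [15], let $\alpha_D$ maximize $p(D|m,\alpha)$ over all $\alpha>0$. Let $d_*\ge d$ be the least value of $\dim F$ over minimal faces. The faces attaining it are the minimal faces with the most zeros.

**Theorem 2:** *Let $P$ be generic, and suppose that a minimal face exists.*

*(a) Fix $\alpha$ with $\alpha\kappa\Delta<1$, and fix $\delta>0$. The posterior probability that $\theta$ lies within $\delta$ of $F\cap\phi^{-1}(P)$, for some minimal face $F$ with $\kappa_F=\kappa$, tends to one in probability.*

*(b) Suppose that $m$ is overfitted. Then $\alpha_D$ exists with probability tending to one, both $\alpha_D\log N$ and its reciprocal are $O_P(1)$, and*

$$\log p(D|m,\alpha_D)=\log P(D)-\frac d2\log N-d_*\log\log N+O_P(1). \tag{14}$$

*Moreover, fix a sufficiently small $\delta>0$ and draw $\theta$ from the posterior at $\alpha_D$. With probability tending to one, $\{j:\theta_j<\delta\}=Z(F)$ for a minimal face $F$ of dimension $d_*$.*

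*Proof.* For (a), let $E$ be the union of the sets $F\cap\phi^{-1}(P)$ in the statement. The points of $\phi^{-1}(P)$ at distance at least $\delta$ from $E$ form a compact set. It is covered by finitely many charts whose faces are not minimal or have $\kappa_F>\kappa$. By Eqs. 5, 11 and 13, the posterior mass outside the $\delta$-neighborhood of $E$ is at most

$$O_P(1)\Big(\sum_{F:\ \kappa_F>\kappa}W_F+N^{-\gamma}\Big)\Big/W.$$

This tends to zero when $\gamma>\alpha\kappa$.

For (b), we first rule out $\alpha\ge1$. Let $\bar\theta$ be the prior mean, which does not depend on $\alpha$. The function $\Phi(\theta)=\sum_ja_j\log(\bar\theta_j/\theta_j)$ is a positive combination of KL divergences and vanishes only at $\bar\theta$. Generically $P\ne\phi(\bar\theta)$, so $h^2$ is bounded below on $\{\Phi\le c\}$ for some $c>0$. Outside this set, for $\alpha\ge1$,

$$\frac{d\Pi_\alpha}{d\Pi_1}=\frac{e^{-(\alpha-1)\Phi}}{\int e^{-(\alpha-1)\Phi}\,d\Pi_1}\le\frac1{\Pi_1(\Phi\le c)}.$$

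Hence the middle term of Eq. 5 is $O_P(W(1)+N^{-\gamma})$ uniformly in $\alpha\ge1$. This is polynomially small, because every $\kappa_F$ is positive by Lemma 1(b).

For $\alpha\le1$ and $N\ge3$, put $\ell=\alpha\log N$. Then

$$W(\alpha)\le(\log N)^{-d_*}\,\omega(\ell),\qquad\omega(\ell)=\sum_{F\text{ minimal}}\ell^{\dim F}(1+\ell)^{k_F}e^{-\kappa_F\ell},$$

whereas $W(1/\log N)\asymp(\log N)^{-d_*}$. The function $\omega$ is bounded and tends to zero both at $0$ and at $\infty$. Since Eq. 5 holds simultaneously in $\alpha$, and the marginal likelihood is continuous in $\alpha$, the claims about $\alpha_D$ and Eq. 14 follow.

At $\alpha_D$, the term $W_F$ of a minimal face is of order $(\log N)^{-\dim F}$ in probability. The argument for (a) now gives concentration near the union $E_*$ of the sets $F\cap\phi^{-1}(P)$ over minimal faces of dimension $d_*$. Each of these compact sets lies in $F^\circ$. Otherwise a proper subface of $F$ would be minimal, by Lemma 1(b). The nonzero coordinates of points of $E_*$ are therefore bounded away from zero, which proves the last claim. ∎

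Thus the learned scale parameter falls below the threshold by itself, and neither $g$ nor $\Delta$ has to be known. Eq. 14 restores BIC in leading order, with the dimension of the *true submodel* in place of that of the fitted network.

Deleting an edge does not in general correspond to a face, so graphs still have to be compared by their scores. The selection rule of [15] is consistent for this purpose, also with hidden variables.

**Corollary:** *Consider finitely many networks with positive prior probabilities, among them $m_0$, and let $P$ be generic in the whole parameter set of $m_0$. Let $\alpha$ maximize $\sum_mp(m)\,p(D|m,\alpha)$. Then the networks that contain $P$ and have $d_\Theta=d$ receive total posterior probability $1-O_P(1/\log N)$.*

*Proof.* Measure all marginal likelihoods in units of $P(D)N^{-d/2}$. By Eq. 5 for $m_0$ at $\alpha=1$, the maximized sum is bounded away from zero in probability. By the bounds just obtained, uniformly in $\alpha>0$, an overfitted network contributes $O_P(1/\log N)$, and a network without a minimal face contributes $O_P(N^{-\gamma})$. ∎

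## 4 Regularization of Parameters

One might expect a scale parameter small enough to remove the surplus structure to harm estimation. To first order it does not.

Recall that $T$ is the tangent space of the true submodel at $P$, and that $\langle\cdot,\cdot\rangle$ is the Fisher inner product. Let $\zeta_T$ be the orthogonal projection of $\zeta$ onto $T$. An efficient estimator that knows the submodel has the expansion $P+\zeta_T/\sqrt N+o_P(N^{-1/2})$.

**Theorem 3:** *Let $P$ be generic, and suppose that a minimal face exists. Let $\alpha$, which may depend on the data, satisfy $\alpha\to0$ and $\log(1/\alpha)/\log N\to0$ in probability. Then the posterior distribution of*

$$\sqrt N\,(\phi(\theta)-P)-\zeta_T$$

*converges weakly, in probability, to the standard Gaussian distribution on $(T,\langle\cdot,\cdot\rangle)$. In particular, this holds for $\alpha=\alpha_D$ in every overfitted network.*

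*Proof.* All earlier bounds are uniform in $\alpha$, so they apply to a random $\alpha$. The assumptions give $W=N^{-o_P(1)}$, and hence $N^{-\gamma}=o_P(W)$.

Cover $\phi^{-1}(P)$ by finitely many charts, including one for each minimal face. Choose smooth functions $\chi_i\ge0$, supported in these charts and positive at their base points, whose sum is at most one and equals one near $\phi^{-1}(P)$. For fixed $\eta\in(0,1)$, define

$$\Pi'=\sum_{\text{charts $i$ of minimal faces}}\chi_i\,\mathbf 1\{M\le\eta/N\}\,\Pi_\alpha,$$

where each chart uses its own function $M$.

First, replacing $\Pi_\alpha$ by $\Pi'$ changes the posterior by $o_P(1)$ in total variation. By Eq. 13 and the remarks after it, it suffices to consider the region $\{h^2\le\rho/N,\ M>\eta/N\}$ in a chart of a minimal face, for fixed $\rho$. Eq. 7 gives

$$I_F(c_0L)-I_F(L/c_0)\le(c_0^{2\alpha\kappa_F}-1)\,I_F(L/c_0)\lesssim\alpha I_F(L).$$

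Sum Eq. 10 with $\varepsilon=\rho/N$ over $L=2^s\eta/N$, $s\ge1$. For small $\alpha$, this bounds the prior mass of the region by $C_{\rho,\eta}\,\alpha N^{-d/2}W$. By Eqs. 5 and 11, its posterior mass tends to zero.

Second, $z=\tau(\phi(\theta)-P)$ has a locally flat density $\mu$ under $\Pi'$. In each chart the condition $M\le\eta/N$ does not involve $z$. The factor multiplying $\alpha^{\dim\Theta}\prod_{j\in Z}y_j^{\alpha a_j-1}$ is Lipschitz, uniformly in $\alpha$, and is bounded below near the base point. Hence $\mu(0)\asymp W$ and $|\mu(z)-\mu(0)|\lesssim|z|W$.

Third, consider the support of $\Pi'$, restricted to $|z|\le\rho/\sqrt N$. There $G\lesssim\eta/N$, so

$$N\sum_{x\notin S}q_x\lesssim\eta,\qquad|g'(P)\nu|\lesssim\sqrt\eta+o(1).$$

Let $\nu_T\in T$ be the vector with $\tau\nu_T=\sqrt Nz$. Since $(\tau,g'(P))$ is injective, $|\nu-\nu_T|\lesssim\sqrt\eta+o(1)$. Eq. 12 becomes

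$$\log R=\tfrac12\|\zeta_T\|^2-\tfrac12\|\nu_T-\zeta_T\|^2+O\big((1+\rho+\|\zeta\|)\sqrt\eta\big)+o_P(1).$$

Up to these errors, the posterior density of $\nu_T$ on this region is Gaussian with mean $\zeta_T$. The remaining region has $h^2>\rho^2/(4N)$, so its posterior mass is small for large $\rho$, uniformly in $\eta$. Letting $N\to\infty$, then $\eta\to0$, and then $\rho\to\infty$ proves the limit. The statement about $\alpha_D$ follows from Theorem 2(b). ∎

## 5 Examples

**Complete data.** Suppose that $m_0=m$ and that no variable is hidden. Then $P$ determines the conditional distributions for parent states of positive probability, and leaves the others arbitrary. Every face with $P\in\phi(F^\circ)$ is minimal. Moreover, $d_*=d$ equals the number $d_{\rm EP}$ of [15], computed from the support of $P$.

Let $Z_0$ index the zeros in the determined conditional distributions. The polynomial $G$ contains each $y_j$, $j\in Z_0$, as a linear term, and it vanishes when all of them vanish. Thus $\kappa_F=\sum_{j\in Z_0}a_j$ and $k_F=0$, so that

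$$W\asymp\alpha^{d_{\rm EP}}N^{-\alpha\kappa}.$$

Eq. 4 is therefore the extension of the power law in [15] to hidden variables.

**A model that need not be identifiable.** Let a hidden class variable with $K$ states, each of prior weight $1/K$, be the only parent of all observed variables. Let $P$ be generic with $K_0<K$ classes. Assume that the observed variables can be split into two groups, each with more than $K_0$ joint states. A distribution is then a matrix, and we include its minors of size $K_0+1$ in $g$. All smaller minors of a generic $P$ are nonzero.

We claim that a minimal face has exactly $K_0$ classes of nonzero probability. It has at least $K_0$, since $P$ has rank $K_0$. Form a graph that joins each such class to the rows and columns in its support. Suppose that there were $K_0+1$ vertex-disjoint paths of the form row–class–column. Concentrating each of these classes on the corresponding cell, and giving the other classes probability zero, would produce a matrix of rank $K_0+1$. This is impossible, because $G$ vanishes on the face.

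By Menger's theorem, all paths are therefore blocked by some $s_1$ rows, $s_2$ columns and $s_3$ classes, with $s_1+s_2+s_3\le K_0$. Deleting these rows and columns from $P$ leaves a matrix of rank at most $s_3$, with more than $s_3$ rows and columns. This forces $s_3=K_0$. Hence $s_1=s_2=0$, and there are no other classes.

Let $y_l$ be the probability of a surplus class. Every monomial of $G$ has degree at least two in these probabilities, since $g\circ\phi$ vanishes when they all do. Each $y_l^2$ occurs in $G$. To see this, concentrate class $l$ on one cell of its support and take a minor of size $K_0+1$ containing that cell. Its derivative in $y_l$ at $P$ is, up to sign, a nonzero minor of size $K_0$.

The unique solution of Eq. 3 thus has $t_l=1/2$ for the surplus classes and zero elsewhere. For $\alpha\kappa\Delta<1$, the learning coefficient is

$$\frac d2+\alpha\,\frac{K-K_0}{2K},$$

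there is no $\log\log N$ term, and the posterior empties exactly $K-K_0$ classes. The same emptying occurs at $\alpha_D$.

With just two observed variables, having $r_1,r_2>K_0$ states, we get $d=K_0(r_1+r_2-K_0)-1$. For $K_0\ge2$, even the true model then has $K_0(K_0-1)$ unidentifiable directions, so the strong identifiability condition of [13] fails. The minors and the normalization equation suffice for $g$, which gives $\Delta=6(K_0+1)$. The conclusions therefore hold for every $K>K_0$ and every $\alpha\le1/(3K_0+3)$.
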